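# A Short Proof That Recursive Causal Partitioning Recovers the Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Zhang, Zhou, Yan, Guan and Wang (2019): with reliable independence tests, their recursive method CAPA returns the true causal graph. There are two things to prove. One is that splitting and merging yield the right adjacencies, and the other is that regression residuals yield the right directions.

For the first, we follow a single variable down the recursion. It reaches a final subset together with all its parents, and every variable lost on the way has already been found conditionally independent of it. The local Markov property then gives the skeleton. For the second, the same parent set orients every incoming edge, and one covariance identity, combined with the Darmois–Skitovich theorem, excludes reversed arrows. We never have to show that a split preserves d-separation, or that valid splits can be composed.

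## Introduction

Constraint-based methods learn a causal graph from conditional independence (CI) tests, and the number of tests can be exponential in the number of variables. CAPA (Zhang et al. 2019) reduces this cost by recursion. It covers the variables by three smaller subsets, solves each, and merges the answers. Its main guarantee, Theorem 3 of that paper, is that the result is the true graph whenever the tests are reliable.

The original argument is organized around pairs of variables. It defines a *causal partitioning* by three conditions, proves by cases that one split satisfies them, and appeals to a composition principle to pass through the recursion. The difficulty on this route is that a subset of the variables usually has hidden common causes. A statement about splitting a directed acyclic graph (DAG) therefore need not apply to the second split.

We organize the proof around single variables. This makes two simplifications: 1) the definition, the one-step theorem and the composition principle are replaced by one observation about sets, in which neither the DAG nor d-separation appears; 2) a single set, the parents of a variable, serves both to delete false edges and to orient true ones.

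The whole proof consists of Lemma 1, Lemma 2 and Theorem 1. It allows any recursion depth, any order of CI table, any admissible choice of splits and any stopping rule. The original pseudocode leaves the merge and the base solver open, so we spell them out following the accompanying text. The examples at the end show that the theorem is false under the other readings that suggest themselves.

## Related Work

Xie and Geng (2008) justified recursive decomposition when the middle set d-separates the two sides, and Li et al. (2026) extended this to latent variables. CAPA's splits need not have that property. Cai, Zhang, and Hao (2017) proved a guarantee for their method SADA, assuming a base solver that is reliable under confounding and running further CI tests in the merge. Rahman et al. (2021) also remove false edges by testing after the merge.

The work closest to Lemma 1 is the *causal expansion* of Shah et al. (2024). They enlarge each block of a partition by its neighbours in a supergraph of the skeleton, and keep an edge only if that supergraph and all relevant local results allow it. The idea of keeping a variable with its neighbours is thus present there, and it also underlies CAPA's third subset. Their analysis treats one partition and uses ancestral graphs. Our contribution is to use this property as the sole invariant of the recursion. Separating a pair by a parent set is the classical argument for the PC algorithm (Spirtes, Glymour, and Scheines 2000).

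Applying the Darmois–Skitovich theorem to residuals is standard (Shimizu et al. 2011). Lemma 2 is a form of Theorem 2 of Zhang et al. (2019). It is close to Lemma 3 of Dai et al. (2024), where the residual is assumed independent of all the regressors. We prove it directly.

## The CAPA Method

### The Framework

Let $G$ be a DAG on a finite variable set $V$, and let $Pa(v)$ be the set of parents of $v$. The distribution is Markov and faithful to $G$, that is, CI coincides with d-separation. In particular:

- **(F1)** Adjacent variables are dependent given any set of other variables.
- **(F2)** If $u\ne v$ is neither a parent nor a descendant of $v$, then $u\perp v\mid Pa(v)$.

For directions, CAPA assumes the linear non-Gaussian model
$$v=\sum_{p\in Pa(v)}b_{vp}\,p+\varepsilon_v ,$$
where the noises $\varepsilon_v$ are mutually independent, centred, non-Gaussian and of finite positive variance. For $x\notin Z$, we write $r(x|Z)$ for the residual of the linear least-squares regression of $x$ on $Z$. A test is *reliable* if it gives the true answer.

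CAPA is the following procedure, started at $W=V$.

**Algorithm 1** CAPA($W$)

1. Run CI tests on $W$, and *mark* each pair found independent given some set. The marks form the CI table.
2. Divide $W$ into disjoint sets $A,B,C$, with $A$ and $B$ nonempty, so that all pairs between $A$ and $B$ are marked. Put
$$W_1=A\cup C,\qquad W_2=B\cup C,$$
$$W_3=C\cup\{w\in W\setminus C:\ \{w,c\}\text{ is unmarked for some }c\in C\}.$$
3. If such a split is found and all three sets are smaller than $W$, recurse on the nonempty ones. Otherwise call $W$ a *leaf*, and run the base solver on it.

The original method minimizes $|C|$, and raises the order of the table (the size of the conditioning sets) up to a threshold when a split fails. It may also declare a small set a leaf. Our proof uses none of these choices. The recursion is finite because the sets shrink.

**Base solver.** This is a constraint-based search followed by CAPA's residual rule.

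- **(S1)** Starting from the complete graph on the leaf, delete only pairs found conditionally independent. Stop only when no remaining edge $u-v$ satisfies $u\perp v\mid Z$ for a set $Z$ of other remaining neighbours of $v$.
- **(S2)** For each $x$, each set $Z$ of its remaining neighbours and each $z\in Z$, orient $z\to x$ if $r(x|Z)\perp z$.

Both the adjacency search of PC and exhaustive search satisfy (S1). V-structure rules and propagation may be applied to edges still undirected after merging, but we will see that there are none.

**Merging.** As described in the introduction of Zhang et al. (2019), the CIs found while splitting are combined with those found in the subsets. Thus we start from the complete graph on $V$ and delete every pair that was marked in some call or deleted in some leaf. Each surviving edge receives the arrows that the leaves put on it. No further tests are run.

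### Finding Causal Partitioning

We need only one fact about the partitioning.

**Lemma 1** *Every $v\in V$ lies in a leaf $L_v$ such that, for each $u\in V\setminus L_v$, the pair $\{u,v\}$ is marked in some call.*

*Proof:* Start at $V$. At each split, move to $W_1$ if $v\in A$, to $W_2$ if $v\in B$, and to $W_3$ if $v\in C$. The chosen set contains $v$. In the first two cases, a variable left behind is on the side opposite to $v$. In the third, it forms a marked pair with every member of $C$. In every case it forms a marked pair with $v$. Let $L_v$ be the leaf reached. ∎

### Distinguishing Markov Equivalence Classes

We use the Darmois–Skitovich theorem (Darmois 1953; Skitovich 1953): *if $\varepsilon_1,\dots,\varepsilon_n$ are independent and $\sum\alpha_i\varepsilon_i\perp\sum\beta_i\varepsilon_i$, then every $\varepsilon_i$ with $\alpha_i\beta_i\neq0$ is Gaussian.*

In the linear model, each variable equals its own noise plus a linear combination of its ancestors' noises. Hence the variables are linearly independent, and no residual is zero. We say that a noise *occurs* in a linear combination of noises if its coefficient is nonzero.

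**Lemma 2** *In the linear non-Gaussian model, if $x\to z$ is an edge of $G$, then $r(x|Z)\not\perp z$ for every $Z\subseteq V\setminus\{x\}$.*

*Proof:* Let $r=r(x|Z)$. Since $r$ is uncorrelated with $Z$,
$$\operatorname{Cov}(r,x)=\operatorname{Var}(r)>0 .$$
So some noise $\varepsilon_a$ occurs in both $r$ and $x$. Then $a$ is $x$ or an ancestor of $x$, and there is a directed path from $a$ to $z$. By acyclicity this path avoids $Pa(a)$, so faithfulness gives $a\not\perp z\mid Pa(a)$.

If $\varepsilon_a$ did not occur in $z$, it would be independent of $(z,Pa(a))$. As $a$ is a function of $\varepsilon_a$ and $Pa(a)$, we would get $a\perp z\mid Pa(a)$. So the non-Gaussian noise $\varepsilon_a$ occurs in both $r$ and $z$, and Darmois–Skitovich gives $r\not\perp z$. ∎

## Theoretical Analysis

**Correctness and completeness.** We can now prove Theorem 3 of Zhang et al. (2019).

**Theorem 1** *Let $V$ follow the causal graph $G$, and let all tests be reliable. Then the output of CAPA has the same skeleton as $G$. In the linear non-Gaussian model, the output is $G$.*

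*Proof:* By (F1), no edge of $G$ is ever marked or deleted, so every true edge survives. With Lemma 1, this also gives, for every $v$:

$(*)$ $Pa(v)$ is contained in $L_v$, and its members remain neighbours of $v$ there.

*Every false edge is deleted.* Let $u$ and $v$ be non-adjacent in $G$. By acyclicity, we may name them so that $u$ is not a descendant of $v$. If $u\notin L_v$, the pair is marked, by Lemma 1. If $u\in L_v$, then $u\perp v\mid Pa(v)$ by (F2), so $(*)$ and (S1) force its deletion in $L_v$.

*Every true edge gets its true direction and no other.* Let $p\to v$ be an edge of $G$. The noise $\varepsilon_v$ is independent of $Pa(v)$, so $r(v|Pa(v))=\varepsilon_v\perp p$. By $(*)$, rule (S2) orients $p\to v$ in $L_v$. By Lemma 2, no leaf orients $v\to p$. ∎

This completes the proof. Nothing below is needed for it.

**Other solvers and merges.** The skeleton argument uses no assumption on the functional form. By $(*)$, every true edge lies in a leaf. So in any model, (S2) may be replaced by any solver that correctly orients the true edges in its leaf.

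Also, Lemma 1 uses only the marks between $A$ and $B$ and those between $C$ and $W\setminus W_3$. These pairs can be read off from $W_1,W_2,W_3$. The proof therefore applies unchanged to a merge that deletes just these pairs and those deleted in leaves, and stores no tables.

**The one-step theorem.** For completeness, we also recover Theorem 1 of Zhang et al. (2019), which concerns one split of the full set $V$.

**Proposition 1** *Let $W_1,W_2,W_3$ be a split of $V$ made with reliable tests. Call $u,v$ parted if $u\in W_i\setminus W_j$ and $v\in W_j\setminus W_i$ for some $i,j$. Then the three sets cover $V$, parted pairs are non-adjacent, and every other non-adjacent pair lies in some $W_k$ together with a d-separator.*

We use the moralization criterion (Lauritzen et al. 1990): $Z$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of the subgraph on $u$, $v$, $Z$ and their ancestors. The moral graph joins two variables if they are adjacent or have a common child in that subgraph.

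*Proof:* We have $W_1\cup W_2=V$. The parted pairs are exactly those between $A$ and $B$, and these are non-adjacent by (F1).

Take any other non-adjacent pair, with $u$ not a descendant of $v$. The set chosen for $v$ in Lemma 1 contains $Pa(v)$, so (F2) finishes the proof if it contains $u$. Otherwise $v\in C$ and $u\notin W_3$, say $u\in A$. Then all neighbours of $u$ lie in $A$, so all variables within distance two of $u$ lie in $W_1$.

In the moral graph on $u$, $v$ and their ancestors, $u$ and $v$ are not joined, since a common child there would close a directed cycle. The neighbours of $u$ in this graph are therefore a d-separator contained in $W_1$. ∎

## Evaluation on Examples

Three examples explain why the method has to be read as above.

**Example 1: the merge must use what the splits discovered.** Suppose we kept every edge that appears in some leaf and is deleted in none. Consider the DAG with edges
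$$u\to w\to v,\qquad u\to a\to d\to v,\qquad b\to v,\qquad b\to c\to e\to v,$$
$$a\leftarrow l\to c,\qquad a\leftarrow l'\to c .$$
We exhibit a run of the original method, with minimum sets $C$ and tables up to order four, in which this merge keeps the false edge $u-v$.

All other variables are ancestors of $v$. In the moral graph, each non-parent of $v$ has four internally disjoint paths to $v$, ending through $w,d,e,b$ respectively. So a table of order below four marks no pair containing $v$. For a set $W$ containing $v$, this forces $v\in C$ and $W_3=W$. Both splits below therefore use order four.

1. On $V$, the unmarked pairs form the skeleton, which is 2-connected. So $C=\{a,c\}$, $B=\{l,l'\}$ is a minimum split. Its only subset containing $v$ is $W=V\setminus\{l,l'\}$.
2. On $W$, the pair $\{a,c\}$ cannot be separated, and the unmarked graph is again 2-connected. By (F2), $C=\{c,v\}$, $B=\{b\}$ is a split, so it is a minimum one. The pairs $\{u,c\}$ and $\{u,v\}$ are marked, so the only subset containing $u$ is $W\setminus\{b\}$.

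No subset of $W\setminus\{b\}$ separates $u$ from $v$. It would need $a$ or $d$ to block $u\to a\to d\to v$. It would then need $c$ or $e$ to block $u\to a\leftarrow l\to c\to e\to v$. But then $u\to a\leftarrow l\to c\leftarrow b\to v$ is open. Hence the pair is never marked again, reaches a leaf, and is deleted in no leaf.

The example also shows that Proposition 1 can fail at the second split, even for a pair that is d-separable in $W$. So the one-step theorem cannot simply be iterated, whereas Lemma 1 holds at every depth. Related false edges were exhibited by Rahman et al. (2021) for two-way splits, and by Li et al. (2026) for CAPA on confounded inputs. Here the input has no hidden variables, and the first split creates them.

**Example 2: residual tests cannot be confined to separating sets.** If (S2) were run only for sets $Z$ that have separated some pair, the graph $x\to y$ would stay undirected. Figure 4 of Zhang et al. (2019) likewise reports an undirected edge. Exact recovery is false for this cheaper variant. Our proof still shows that its skeleton is exact and that all residual arrows in its output are correct.

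**Example 3: the regression must be linear.** The original notation for the residual is $x-E(x|Z)$, which must not be read as a nonlinear conditional mean. Let $S$ and $T$ be independent standard exponentials, and put $x=\log S$ and $z=x-\log T$. Up to centring, this is a linear non-Gaussian model $x\to z$. Yet
$$x-\log\frac{e^z}{1+e^z}=\log(S+T)$$
is independent of $z=\log(S/T)$, so the nonlinear residual would reverse the arrow. This is one of the known non-identifiable cases (Zhang and Hyvärinen 2009).

## Conclusion

CAPA is exact because each variable reaches a leaf with all its parents, and loses on the way only variables already known to be non-adjacent to it. Conditioning on the parents removes the remaining false edges, and regressing on them orients the true ones. No description of the dependence structure inside the intermediate subsets is required.
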